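# Harmonic Dictionaries in Generalized Nonconvex Background Representation Learning via Singular Vector Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GNBRL model of Yu and Bai detects hyperspectral anomalies while learning a background dictionary under a nonconvex correlated total variation penalty. In this paper, we ask which dictionary the model learns and which penalty it thereby places on the background. We treat all eight penalty functions proposed for the model, with the periodic spectral difference that its solver presupposes. We prove that the dictionary can always be taken to be *harmonic*: whatever the data, the right singular vectors of its Fourier slices are sinusoids. For the L1, Lp, and logarithmic penalties, every Karush–Kuhn–Tucker point has this form. We then eliminate the dictionary. The induced background penalty lies between the maximum and the sum of two explicit spectral functions. Without the vertical difference term the formula is exact, and the joint dictionary and coefficient subproblem reduces to one t-SVD, scalar problems, and linear assignments. The main tool is a scalar condition on a penalty $\psi$ that holds if and only if every connected component of every sublevel set of $Q\mapsto\|MQN\|_\psi$ contains a unitary matrix aligning $M$ and $N$. It covers MCP and the capped penalties, to which log-majorization does not apply. Two examples show that neither concavity alone nor a zero-padded spectral difference suffices.

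**Key words.** hyperspectral anomaly detection, generalized nonconvex functions, dictionary, correlated total variation, singular value inequality

**MSC codes.** 15A42, 15A69, 90C26

## 1. Introduction

Representation based methods for hyperspectral anomaly detection (HAD) write an image as $\mathcal X=\mathcal A*\mathcal L+\mathcal S$, with a dictionary $\mathcal A$, low rank coefficients $\mathcal L$, and sparse anomalies $\mathcal S$. Earlier methods build the dictionary in advance [19, 21]. Yu and Bai [22] instead learn it, in their generalized nonconvex background representation learning (GNBRL) model. They penalize a concave function $\psi$ of the singular values of the three gradient tensors of $\mathcal A$, a nonconvex form of correlated total variation [12, 18]. Related penalties have since been placed on tensor ring factors [13].

Correlated total variation was designed for images. The second mode of a dictionary, however, indexes atoms, and the atoms can be mixed by any orthogonal tensor without changing the background. This raises a question that, to our knowledge, has not been asked: *what does the constraint make the dictionary look like, and what does it charge the background?*

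Three lines of work come close. The first eliminates factors from penalized factorizations. This yields the nuclear norm [16], Schatten quasi-norms [15, 20], and more general spectral penalties [9]. For group sparse tensor factors, Yu, Dai, and Zhang [23] recently obtained a two-sided estimate whose constants depend on the number of bands. Haeffele and Vidal [7] allow total variation within an atom, but their penalty is a sum over atoms. None of these penalties takes differences between atoms.

The second line concerns symmetry breaking. Bao et al. [2] showed that unequal quadratic weights on the latent units of a linear autoencoder align its stationary points with the coordinate axes. Their argument is specific to quadratic penalties.

The third line concerns extrema over unitary orbits. The Gel'fand–Naimark log-majorization [3, Chapter III] determines $\min_Q\|MQN\|_\psi$ when $s\mapsto\psi(e^s)$ is convex. No bounded penalty has this property. This excludes five of the eight functions in [22], including the capped L1 function selected for its experiments. For sums of Hermitian matrices, extremality of commuting pairs was studied by Fiedler [6] and Drury [4, 5], and spectra of sums correspond to singular values of products by [11]. We have not been able to compare our criterion with [5] in detail, so we claim no priority for the minimum value formula in Theorem 3.5(3) taken alone.

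Our contributions are the following.

1. We characterize the penalties for which alignment can be reached within every component of every sublevel set (Theorem 3.5). All eight penalties of [22] qualify.
2. We prove that GNBRL loses nothing when restricted to harmonic dictionaries, for all data and all weights (Theorem 3.7). For the three unbounded penalties, every Karush–Kuhn–Tucker (KKT) point is harmonic (Theorem 3.9).
3. We determine the induced background penalty within a factor of 2, independently of all dimensions, and exactly in two cases (Theorem 4.2).

Section 2 fixes notation. Section 3 identifies the dictionary, and section 4 eliminates it. Section 5 gives two counterexamples, and section 6 concludes. The alignment theorem is proved in Appendix A.

## 2. Preliminary knowledge on tensors and differences

We write $[n]=\{1,\dots,n\}$ and denote its permutations by $\mathfrak S_n$. The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $\mathbb U_d$ is the orthogonal or unitary group over $\mathbb K$. The singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are continued by zeros. We put $\|M\|=\sigma_1(M)$ and $|M|=(M^HM)^{1/2}$.

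For a real third order tensor $\mathcal X$, let $\bar X^{(k)}$ be the frontal slices of its discrete Fourier transform along the third mode. The t-product $*$ multiplies these slices, and a tensor is orthogonal if they are unitary [10]. For a function $\psi$ with $\psi(0)=0$, set
$$\|M\|_\psi=\sum_i\psi(\sigma_i(M)),\qquad \|\mathcal X\|_\psi=\frac1{n_3}\sum_{k=1}^{n_3}\|\bar X^{(k)}\|_\psi,\qquad \|\mathcal X\|=\max_k\|\bar X^{(k)}\|.$$

All constructions below are made slice by slice. We use $\mathbb K=\mathbb R$ at self-conjugate frequencies. For each other conjugate pair, we work over $\mathbb C$ at one frequency and conjugate the result. The tensors obtained are therefore real.

Multiplication by a contraction does not increase any singular value. We also use the following inequality.

**Lemma 2.1** (Rotfel'd [14]). *If $\psi$ is nondecreasing and concave with $\psi(0)=0$, then $\|M+N\|_\psi\le\|M\|_\psi+\|N\|_\psi$.*

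Let $\nabla_1,\nabla_2,\nabla_3$ be the forward differences of $\mathcal A\in\mathbb R^{n_1\times d\times n_3}$ along its three modes. Two boundary conventions occur in [22]. Its definition (3.3) uses zero padding, whereas its FFT update (4.8) presupposes periodic differences.

**We allow either convention for $\nabla_1$ and $\nabla_2$, and take $\nabla_3$ periodic.** The last choice is immaterial if $n_3=1$ or if $\nabla_3$ has weight zero. Otherwise it matters, as section 5.2 shows.

The $k$th Fourier slices of the three gradient tensors are
$$D_1\bar A^{(k)},\qquad \bar A^{(k)}D_2^T,\qquad z_k\bar A^{(k)},\tag{2.1}$$
where $D_1,D_2$ are real difference matrices and $\mu_k:=|z_k|=2\sin(\pi(k-1)/n_3)$.

Let $C=[\boldsymbol c_1,\dots,\boldsymbol c_d]$ be real orthogonal with $D_2^TD_2\boldsymbol c_j=w_j^2\boldsymbol c_j$ and $0=w_1\le\dots\le w_d$. With zero padding, $C$ is the discrete cosine basis [17]:
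$$\boldsymbol c_j(l)\propto\cos\frac{\pi(j-1)(l-\frac12)}{d},\qquad w_j=2\sin\frac{\pi(j-1)}{2d}.$$
In the periodic case, $C$ is the real Fourier basis and $w_j=2\sin(\pi\lfloor j/2\rfloor/d)$.

## 3. The dictionary learned by GNBRL

We first state the model and a condition on $\psi$. We then identify the dictionary at global minimizers and at KKT points.

### 3.1. The model and a condition on the penalty

Let $\mathcal A\in\mathbb R^{n_1\times d\times n_3}$ and $\mathcal L\in\mathbb R^{d\times n_2\times n_3}$ with $d\ge\min\{n_1,n_2\}$. In [22], $d=n_2$. For $\alpha_u\ge0$ and $\lambda_1,\lambda_2>0$, put
$$\Phi(\mathcal A,\mathcal L)=\sum_{u=1}^3\alpha_u\|\nabla_u\mathcal A\|_\psi+\lambda_1\|\mathcal L\|_\psi .$$
The GNBRL model is
$$\min_{\mathcal A,\mathcal L,\mathcal S}\ \Phi(\mathcal A,\mathcal L)+\lambda_2\sum_{i,j}\psi(\|\mathcal S(i,j,:)\|_F)\quad\text{s.t.}\quad\mathcal X=\mathcal A*\mathcal L+\mathcal S.\tag{3.1}$$
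Its *penalized form* replaces the constraint by the term $\frac\beta2\|\mathcal A*\mathcal L+\mathcal S-\mathcal X\|_F^2$.

By (2.1), $\Phi$ is the average over $k$ of $\Phi_k(\bar A^{(k)},\bar L^{(k)})$, where
$$\Phi_k(A,L)=\alpha_1\|D_1A\|_\psi+\alpha_2\|AD_2^T\|_\psi+\alpha_3\|\mu_kA\|_\psi+\lambda_1\|L\|_\psi.\tag{3.2}$$

We keep the standing assumption of [22], excluding only the zero function.

**Assumption 3.1.** The function $\psi:\mathbb R_+\to\mathbb R_+$ is concave, continuous, and nondecreasing, $\psi(0)=0$, and $\psi\not\equiv0$.

**Definition 3.2.** *The function $\psi$ satisfies the spread quasiconcavity condition (SQC) if, for every $g>0$, the function*
$$f_g(t)=\psi(gt)+\psi(g/t)$$
*is quasiconcave on $[1,\infty)$.*

Thus, when two numbers with a fixed product are pulled apart, their total penalty never falls and then rises again.

**Theorem 3.3.** *All eight functions of [22, Theorem 3.2] satisfy SQC. They are*

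1. *L1, Lp, and Logarithm: $x$, $x^p$ with $0<p<1$, and $\log(1+x/\theta)$;*
2. *MCP: $x-x^2/(2\theta)$ on $[0,\theta]$, and $\theta/2$ beyond $\theta$;*
3. *the capped versions $\min\{1,\psi(x)/\psi(v)\}$ of these four, with $v<\theta$ for MCP.*

*Proof.* In case 1, $\psi(e^s)$ is convex. Hence $f_g(e^s)$ is even and convex in $s$, and $f_g$ is nondecreasing on $[1,\infty)$.

For MCP and $gt\le\theta$, we have $f_g(t)=gs-g^2(s^2-2)/(2\theta)$ with $s=t+1/t$. This is concave in $s$, and $s$ increases with $t$. So $f_g$ is quasiconcave on this range.

Every function in cases 2 and 3 is constant on some $[v,\infty)$, with $v=\theta$ for MCP. Therefore $f_g$ is nonincreasing for $t\ge v/g$. If $v/g>1$, the preceding paragraphs show that on $[1,v/g]$ it is nondecreasing up to a maximum and nonincreasing afterwards. Hence it is quasiconcave on $[1,\infty)$. ∎

*Remark* 3.4. SQC is a real restriction. Consider SCAD with shape $a>2$, for which $\psi'(x)=\min\{1,(a-x)_+/(a-1)\}$. With $h(x)=x\psi'(x)$, we have $tf_g'(t)=h(gt)-h(g/t)$.

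For $x\in(a/2,a)$, let $y(x)<a/2$ solve $h(y)=h(x)$. For $t>1$, the derivative $f_g'(t)$ is positive if $gt\le a/2$ and nonpositive if $gt\ge a$. In between, it has the sign of $xy(x)-g^2$ at $x=gt$. So SQC holds exactly when $xy(x)$ is nonincreasing. This product equals $x(a-x)$ for $x\le a-1$ and $x^2(a-x)/(a-1)$ afterwards. Thus SCAD satisfies SQC if and only if $a\ge3$.

### 3.2. Harmonic dictionaries

For $M\in\mathbb K^{m\times d}$ and $N\in\mathbb K^{d\times n}$, call $Q\in\mathbb U_d$ *aligned* if $M^HM$ commutes with $QNN^HQ^H$.

**Theorem 3.5.** *Over either field, the following statements are equivalent.*

1. *$\psi$ satisfies SQC.*
2. *For all $d,M,N$, every connected component of every nonempty sublevel set $\{Q\in\mathbb U_d:\|MQN\|_\psi\le c\}$ contains an aligned matrix.*
3. *For all $d,M,N$,*
$$\min_{Q\in\mathbb U_d}\|MQN\|_\psi=\min_{\pi\in\mathfrak S_d}\sum_{i=1}^d\psi\big(\sigma_i(M)\,\sigma_{\pi(i)}(N)\big).\tag{3.3}$$

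Appendix A contains the proof.

**Definition 3.6.** *A dictionary $\mathcal A$ is harmonic if $(\bar A^{(k)})^H\bar A^{(k)}$ commutes with $D_2^TD_2$ for every $k$.*

Equivalently, each slice has a basis of right singular vectors that are single-frequency sinusoids. With zero padding the $w_j$ are distinct, and the definition says that the atoms are
$$\mathcal A(:,l,:)=\sum_{j=1}^d\cos\frac{\pi(j-1)(l-\frac12)}{d}\;\mathcal E_j,\qquad \mathcal E_i^H*\mathcal E_j=0\quad(i\ne j),$$
for some $\mathcal E_j\in\mathbb R^{n_1\times1\times n_3}$. Only the mutually orthogonal components $\mathcal E_j$ depend on the data.

**Theorem 3.7.** *Let $\psi$ satisfy SQC, and let $(\mathcal A,\mathcal L)$ be arbitrary. In the set of orthogonal tensors $\mathcal Q$ with*
$$\Phi(\mathcal A*\mathcal Q,\mathcal Q^H*\mathcal L)\le\Phi(\mathcal A,\mathcal L),$$
*the connected component of the identity contains a $\mathcal Q$ for which $\mathcal A*\mathcal Q$ is harmonic.*

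*Consequently, restricting (3.1) or its penalized form to harmonic dictionaries changes neither the infimum nor the set of optimal pairs $(\mathcal A*\mathcal L,\mathcal S)$.*

*Proof.* The substitution $(A,L)\mapsto(AQ,Q^HL)$ preserves $AL$ and every term of (3.2) except the second. Apply Theorem 3.5(2) with $M=\bar A^{(k)}$ and $N=D_2^T$. This gives a connected set of matrices $Q$ that contains $I$ and an aligned matrix, and on which the second term does not exceed its value at $I$.

Alignment means that $(\bar A^{(k)}Q)^H\bar A^{(k)}Q$ commutes with $D_2^TD_2$. The product of these sets over the independent frequencies is connected, which proves the first claim. The second follows because the background and $\mathcal S$ are unchanged. ∎

### 3.3. Structure of KKT points

The algorithm of [22] seeks KKT points, so we consider these next. Let $\partial$ denote the limiting subdifferential.

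At a KKT point of (3.1) or its penalized form, there are tensors $\mathcal T_u\in\alpha_u\partial\|\cdot\|_\psi(\nabla_u\mathcal A)$, $\mathcal G\in\lambda_1\partial\|\cdot\|_\psi(\mathcal L)$, and $\mathcal R$ with
$$\sum_{u=1}^3\nabla_u^H\mathcal T_u+\mathcal R*\mathcal L^H=0,\qquad\mathcal G+\mathcal A^H*\mathcal R=0.\tag{3.4}$$
Here $\mathcal R$ is the multiplier or $\beta$ times the residual; see [22, (4.33), (4.35), (4.38)]. Both $\|\cdot\|_\psi$ and the inner product are averages over Fourier slices, so the subgradient relations hold slice by slice.

**Lemma 3.8.** *Let $T\in\partial\|\cdot\|_\psi(Y)$. Then $TY^H$ and $Y^HT$ are Hermitian. If moreover $\psi$ is $C^1$ on $(0,v)$ and $\|Y\|<v$, then*
$$TY^H=h(|Y^H|),\qquad Y^HT=h(|Y|),$$
*where $h(x)=x\psi'(x)$ and $h(0)=0$.*

*Proof.* First let $T$ be a Fréchet subgradient. For skew-Hermitian $K$, the function $\|\cdot\|_\psi$ is constant along $e^{tK}Y$ and along $Ye^{tK}$. So $T$ is orthogonal to $KY$ and $YK$, which is the first claim.

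For arbitrary $E$, the matrix $Y_t=(I+tE)Y$ has constant rank for small $|t|$. Hence $\|Y_t\|_\psi=\operatorname{tr}\gamma(Y_tY_t^H)$, where $\gamma$ is a $C^1$ function that vanishes near $0$ and equals $\psi(\sqrt s)$ near the nonzero eigenvalues of $YY^H$. The derivative at $t=0$ is $\operatorname{Re}\operatorname{tr}(E\,h(|Y^H|))$.

The subgradient inequality, used for both signs of $t$, shows that this derivative equals $\operatorname{Re}\operatorname{tr}(EYT^H)$. Thus $TY^H=h(|Y^H|)$. The curves $Y(I+tE)$ give the other identity.

Concavity gives $0\le h\le\psi$, so $h$ is continuous on $[0,v)$. All claims therefore pass to limiting subgradients. ∎

**Theorem 3.9.** *Let $\alpha_2>0$ and $0<v\le\infty$. Suppose that $\psi$ is $C^1$ on $(0,v)$ and that $x\psi'(x)$ is strictly increasing there. Then the dictionary is harmonic at every KKT point with $\|\nabla_2\mathcal A\|<v$. In particular, for L1, Lp, and Logarithm it is harmonic at every KKT point.*

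*Proof.* Fix a Fourier slice and drop its index. Multiply the first equation of (3.4) by $A^H$ and use the second, as in the usual balancing argument for factorized models. This gives
$$(D_1A)^HT_1+A^HT_2D_2+(z_kA)^HT_3-GL^H=0.$$
By Lemma 3.8, every term except possibly the second is Hermitian. Hence $H=A^HT_2D_2/\alpha_2$ is Hermitian too.

With $Y=AD_2^T$, the same lemma gives
$$HA^H=A^Hh(|Y^H|),\qquad D_2H=h(|Y|)D_2 .$$
Since $h$ is injective on $[0,v)$, there is a real polynomial $q$ with $q(0)=0$ and $q(h(\sigma))=\sigma^2$ for every singular value $\sigma$ of $Y$. Then $q(H)A^H=A^HYY^H$ and $D_2q(H)=Y^HYD_2$. Writing $P=A^HA$ and $\Delta=D_2^TD_2$, we obtain
$$q(H)P=P\Delta P,\qquad D_2\big(q(H)-P\Delta\big)=0.\tag{3.5}$$

Because $H=H^H=D_2^TT_2^HA/\alpha_2$ and $q(0)=0$, the range of $q(H)$ lies in $\operatorname{ran}D_2^T$. By the first identity in (3.5),
$$\operatorname{ran}(P\Delta)\subseteq\operatorname{ran}(PD_2^T)=\operatorname{ran}(P\Delta P)\subseteq\operatorname{ran}D_2^T.$$
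By the second, the columns of $q(H)-P\Delta$ then lie in $\operatorname{ran}D_2^T\cap\ker D_2=\{0\}$. So $P\Delta=q(H)$ is Hermitian, that is, $P\Delta=\Delta P$. ∎

For capped L1, Lp, and Logarithm, the theorem applies with $v$ equal to the cap. For MCP it applies with $v=\theta/2$.

## 4. Elimination of the dictionary

Model (3.1) charges a background $\mathcal B=\mathcal X-\mathcal S$ the amount
$$\Omega(\mathcal B)=\inf\{\Phi(\mathcal A,\mathcal L):\mathcal A*\mathcal L=\mathcal B\}.$$
We now evaluate this penalty. Throughout the section, $\psi$ satisfies SQC.

### 4.1. An explicit background penalty

Define the scalar functions
$$\begin{aligned}\tau(b)&=\inf_{a>0}\{\alpha_1\psi(a)+\lambda_1\psi(b/a)\},\\ \rho_{jk}(b)&=\inf_{a>0}\{\alpha_2\psi(w_ja)+\alpha_3\psi(\mu_ka)+\lambda_1\psi(b/a)\}.\end{aligned}$$
They vanish at $b=0$. Put
$$\Omega_1(\mathcal B)=\|\nabla_1\mathcal B\|_\tau,\qquad\Omega_2(\mathcal B)=\frac1{n_3}\sum_{k=1}^{n_3}\min_{\pi\in\mathfrak S_d}\sum_{j=1}^d\rho_{jk}\big(\sigma_{\pi(j)}(\bar B^{(k)})\big).$$

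**Lemma 4.1.** *If $AL=B$ and $\operatorname{rank}A=m$, then for some $\pi\in\mathfrak S_m$,*
$$\|L\|_\psi\ge\sum_{i=1}^m\psi\big(\sigma_{\pi(i)}(B)/\sigma_i(A)\big).$$

*Proof.* Let $A=U\Sigma V^H$ be a compact SVD. Then $V^HL=\Sigma^{-1}U^HB$, and $U^HB$ has the same nonzero singular values as $B$. Use $\|L\|_\psi\ge\|V^HL\|_\psi$ and apply (3.3) to $\Sigma^{-1}$ and $U^HB$. ∎

**Theorem 4.2.** *For every $\mathcal B$,*
$$\max\{\Omega_1(\mathcal B),\Omega_2(\mathcal B)\}\le\Omega(\mathcal B)\le\Omega_1(\mathcal B)+\Omega_2(\mathcal B).\tag{4.1}$$
*In particular, $\Omega=\Omega_2$ if $\alpha_1=0$, and $\Omega=\Omega_1$ if $\alpha_2=\alpha_3=0$.*

*Proof.* Fix a slice $B=\bar B^{(k)}$ of rank $r$. Let $\omega_1=\|D_1B\|_\tau$, and let $\omega_2$ be the $k$th assignment value in $\Omega_2$.

*Step 1: lower bounds.* Let $AL=B$. Lemma 4.1, applied to $(D_1A)L=D_1B$, gives
$$\alpha_1\|D_1A\|_\psi+\lambda_1\|L\|_\psi\ge\omega_1.\tag{4.2}$$
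By (3.3), $\|AD_2^T\|_\psi\ge\sum_i\psi(w_{\eta(i)}\sigma_i(A))$ for some $\eta\in\mathfrak S_d$. Combining this with Lemma 4.1 for $AL=B$ yields
$$\alpha_2\|AD_2^T\|_\psi+\alpha_3\|\mu_kA\|_\psi+\lambda_1\|L\|_\psi\ge\sum_{i\le\operatorname{rank}A}\rho_{\eta(i)k}\big(\sigma_{\pi(i)}(B)\big)\ge\omega_2.\tag{4.3}$$
The last step holds because the remaining singular values of $B$ vanish. Averaging over $k$ gives the left inequality of (4.1).

*Step 2: two separate factorizations.* Fix $\varepsilon>0$, an SVD $B=\sum_i\sigma_i\boldsymbol u_i\boldsymbol v_i^H$, and an optimal assignment $\pi$. Summing over the $j$ with $\sigma_{\pi(j)}>0$, set
$$A_2=\sum_ja_j\boldsymbol u_{\pi(j)}\boldsymbol c_j^T,\qquad L_2=\sum_j\frac{\sigma_{\pi(j)}}{a_j}\boldsymbol c_j\boldsymbol v_{\pi(j)}^H.\tag{4.4}$$
Then $A_2L_2=B$, and the singular values of $A_2D_2^T$ are the $w_ja_j$, together with zeros. For suitable $a_j>0$, the left side of (4.3) at $(A_2,L_2)$ is at most $\omega_2+\varepsilon$.

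Splitting the SVD of $D_1B$ in the same way gives $EL_1=D_1B$ with
$$\alpha_1\|E\|_\psi+\lambda_1\|L_1\|_\psi\le\omega_1+\varepsilon.$$
The rows of $L_1$ lie in the row space of $B$, which is the row space of $L_2$.

*Step 3: merging them.* We use a stacking construction related to the parallel sum [1]. The stacked matrix $[L_1;L_2]$ has rank $r\le d$. By its SVD, we can write
$$\begin{bmatrix}L_1\\L_2\end{bmatrix}=\begin{bmatrix}J_1\\J_2\end{bmatrix}L,$$
where $L$ has $d$ rows and the same nonzero singular values as the stack, and $J_1,J_2$ are contractions vanishing on $(\operatorname{ran}L)^\perp$. Lemma 2.1 gives $\|L\|_\psi\le\|L_1\|_\psi+\|L_2\|_\psi$.

Put $A=A_2J_2$. Then $AL=B$ and $D_1AL=EJ_1L$. Both $D_1A$ and $EJ_1$ vanish on $(\operatorname{ran}L)^\perp$, so they are equal. Therefore
$$\sigma_i(A)\le\sigma_i(A_2),\qquad\sigma_i(D_1A)\le\sigma_i(E)\qquad\text{for all }i.$$

Choose $Q\in\mathbb U_d$ so that, for $i\le r$, the $i$th right singular vector of $AQ$ is the $\boldsymbol c_j$ attached to the $i$th largest $a_j$. Then $\|AQD_2^T\|_\psi\le\|A_2D_2^T\|_\psi$, and so
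$$\Phi_k(AQ,Q^HL)\le\omega_1+\omega_2+2\varepsilon.$$
This proves (4.1).

Finally, letting $a\to\infty$ shows that $\tau=0$ if $\alpha_1=0$, and that $\rho_{jk}=0$ if $\alpha_2=\alpha_3=0$. ∎

### 4.2. Closed forms

**Corollary 4.3.** *Let $\psi(x)=x^p$ with $0<p\le1$. Then*
$$\begin{aligned}\Omega_1(\mathcal B)&=\frac{2\sqrt{\lambda_1\alpha_1}}{n_3}\sum_{k,j}\sigma_j(D_1\bar B^{(k)})^{p/2},\\ \Omega_2(\mathcal B)&=\frac{2\sqrt{\lambda_1}}{n_3}\sum_{k,j}\sqrt{\alpha_2w_j^p+\alpha_3\mu_k^p}\;\sigma_j(\bar B^{(k)})^{p/2},\end{aligned}$$
*and $\sqrt{\Omega_1^2+\Omega_2^2}\le\Omega\le\Omega_1+\Omega_2$.*

*Proof.* The arithmetic–geometric mean inequality evaluates $\tau$ and $\rho_{jk}$. The weights are nondecreasing in $j$, so the identity assignment is optimal.

Split $\lambda_1$ into $s\lambda_1$ and $(1-s)\lambda_1$, and use the two parts in (4.2) and (4.3). This gives $\Omega\ge\sqrt s\,\Omega_1+\sqrt{1-s}\,\Omega_2$. Now maximize over $s\in[0,1]$. ∎

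For capped L1, $\psi(x)=\min\{1,x/v\}$, exchanging the infimum with the three minima gives
$$\rho_{jk}(b)=\min\Big\{\lambda_1,\ \alpha_2+\alpha_3,\ \xi\sqrt{\alpha_2w_j+\alpha_3\mu_k},\ \alpha_2+\xi\sqrt{\alpha_3\mu_k},\ \alpha_3+\xi\sqrt{\alpha_2w_j}\Big\},$$
where $\xi=2\sqrt{\lambda_1b}/v$. Likewise, $\tau(b)=\min\{\lambda_1,\alpha_1,\xi\sqrt{\alpha_1}\}$.

*Remark* 4.4. The three differences play different roles. The vertical difference acts on the background itself, and the spectral difference weights its frequencies. The horizontal difference imposes no horizontal smoothness, since $\Omega$ is invariant under permutations of the image columns. It instead weights the singular values by the frequencies $w_j$. For example, with $\psi(x)=x$ and $\alpha_1=\alpha_3=0$, the model uses a weighted Schatten-$\frac12$ penalty that leaves the largest singular value of each slice free.

### 4.3. Global solution of the joint subproblem

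The algorithm of [22] alternates linearized steps in $\mathcal A$ and $\mathcal L$. When $\alpha_1=0$, the two can be optimized jointly and globally.

**Corollary 4.5.** *Let $\alpha_1=0$ and $\mathcal Z=\mathcal X-\mathcal S$. Define*
$$e_k(j,i)=\inf_{b\ge0}\Big\{\rho_{jk}(b)+\frac\beta2\big(b-\sigma_i(\bar Z^{(k)})\big)^2\Big\}.$$
*Then*
$$\inf_{\mathcal A,\mathcal L}\Big\{\Phi(\mathcal A,\mathcal L)+\frac\beta2\|\mathcal A*\mathcal L-\mathcal Z\|_F^2\Big\}=\frac1{n_3}\sum_{k=1}^{n_3}\min_{\pi\in\mathfrak S_d}\sum_{j=1}^de_k(j,\pi(j)).$$

*Proof.* By Theorem 4.2, the left side equals $\inf_{\mathcal B}\{\Omega_2(\mathcal B)+\frac\beta2\|\mathcal B-\mathcal Z\|_F^2\}$, which separates over slices. Mirsky's inequality $\|B-Z\|_F^2\ge\sum_i(\sigma_i(B)-\sigma_i(Z))^2$ [3] gives the lower bound.

Conversely, take an optimal $\pi$ and nearly optimal scalars $b_j$, with $b_j=0$ when $\sigma_{\pi(j)}(Z)=0$. Use $B=\sum_jb_j\boldsymbol u_{\pi(j)}\boldsymbol v_{\pi(j)}^H$, formed from the singular vectors of $Z$. ∎

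The factors are then given by (4.4). Besides one t-SVD and the scalar problems, each frequency requires one linear assignment, at cost $O(d^3)$.

### 4.4. Rank of an optimal dictionary

**Corollary 4.6.** *Let $\alpha_3>0$, and let $(\mathcal A,\mathcal L,\mathcal S)$ be a global minimizer of (3.1) with background $\mathcal B=\mathcal A*\mathcal L$. Then $\operatorname{rank}\bar A^{(k)}=\operatorname{rank}\bar B^{(k)}$ for all $k\ge2$.*

*Proof.* In slice $k$, put $L'=A^\dagger AL=A^\dagger B$ and $A'=AL'(L')^\dagger$, where $\dagger$ denotes the pseudoinverse. Then $A'L'=B$ and $\operatorname{rank}A'=\operatorname{rank}B$. The singular values of $L'$, $A'$, and $D_1A'$ are at most those of $L$, $A$, and $D_1A$.

By (3.3), some $Q$ satisfies $\|A'QD_2^T\|_\psi\le\|AD_2^T\|_\psi$. So no term of (3.2) increases at $(A'Q,Q^HL')$. If $\operatorname{rank}A>\operatorname{rank}B$, the third term strictly decreases, because $\mu_k>0$ and $\psi>0$ on $(0,\infty)$. This contradicts optimality. ∎

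*Remark* 4.7. The error bound [22, Theorem 3.10] assumes that the optimal dictionary satisfies $\psi$-RTEC$(s)$. This means that $\|\mathcal A*\mathcal L\|_F/\|\mathcal L\|_F$ is bounded away from zero on $\{\mathcal L\neq0:\|\mathcal L\|_\psi\le2s\}$. For $s>0$, this set contains a multiple of every nonzero tensor, so the condition says that every $\bar A^{(k)}$ has rank $d$. In the setting of Corollary 4.6 with $d=n_2$, it can hold only if the recovered background has full column rank at every nonzero frequency.

## 5. Examples

We show that neither SQC nor the periodicity of $\nabla_3$ can simply be dropped from Theorem 3.7.

### 5.1. A concave penalty for which harmonic dictionaries are suboptimal

Let $\psi(x)=\min\{x,\ x/4+\log4\}$. It satisfies Assumption 3.1. Its two pieces are tangent to $1+\log x$, so $\psi(x)\ge1+\log x$, with equality only at $x=1$ and $x=4$. Hence
$$\kappa(z):=\min_{a>0}\{\psi(a)+\psi(z/a)\}>2+\log z\qquad\text{for }z>0,\ z\notin\{1,4,16\}.$$

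Take $n_1=n_2=d=3$, $n_3=1$, and zero padding, so that $(w_j)=(0,1,\sqrt3)$. Let $\alpha_1=0$, $\alpha_2=\lambda_1=1$, and $X=bI$ with $b>0$ and $\sqrt3\,b^2=16$.

If $A$ is harmonic and $AL=bI$, put $a_j=\|A\boldsymbol c_j\|$. The singular values of $L$ are the $b/a_j$, so
$$\Phi(A,L)\ge\sum_{j=2}^3\big(\psi(w_ja_j)+\psi(b/a_j)\big)\ge m:=\kappa(b)+\kappa(\sqrt3\,b)>4+\log16 .$$

On the other hand, as $R$ runs through the plane rotations, $\operatorname{diag}(4,1)R\operatorname{diag}(4,1)$ has determinant 16, and its norm takes every value in $[4,16]$. This includes $\sqrt3\,b$. So there are real $2\times2$ matrices $M,Y$, each with singular values $(4,1)$, such that $MY=b\operatorname{diag}(1,\sqrt3)$.

Put $L=C(\varepsilon\oplus M)$ and $A=bL^{-1}$. The singular values of $AD_2^T$ are those of $AC\operatorname{diag}(w_j)=0\oplus Y$. Thus
$$\Phi(A,L)=4+\log16+\psi(\varepsilon)<m\qquad\text{for small }\varepsilon>0.$$

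The anomaly term cannot close this gap when $\lambda_2\ge4m/b$. Indeed, that term is at least $\lambda_2\|S\|/4\ge m\|S\|/b$, which settles the case $\|S\|\ge b$. If $\|S\|<b$, $A$ is harmonic, and $AL=bI-S$, apply the bound above to $L(I-S/b)^{-1}$. Since $\psi(cx)\le c\psi(x)$ for $c\ge1$, it gives $\Phi(A,L)\ge(1-\|S\|/b)m$.

So restricting (3.1) to harmonic dictionaries strictly raises its infimum. With $\varepsilon$ fixed, the same holds for small $\alpha_1>0$.

### 5.2. Effect of zero padding in the spectral mode

Let $\nabla_3^0$ be the zero-padded difference. The tensors $\nabla_3\mathcal A$ and $\nabla_3^0\mathcal A$ differ in one frontal slice $J$, so their difference has penalty $\|J\|_\psi$.

The first Fourier slice of $\nabla_3^0\mathcal A$ is $-J$. Also, $J$ is an average of unimodular multiples of the Fourier slices of $\nabla_3\mathcal A$. Lemma 2.1 therefore shows that $\|\nabla_3\mathcal A\|_\psi$ and $\|\nabla_3^0\mathcal A\|_\psi$ agree within a factor $n_3+1$. So (4.1) survives with this additional factor on each side.

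The harmonic structure does not survive. Take $n_1=n_2=d=2$, $n_3=3$, $\psi(x)=x$, $\alpha_1=\alpha_2=0$, $\alpha_3=9/4$, and $\lambda_1=3/2$. Write $\|\cdot\|_*$ for the nuclear norm.

Shift $\nabla_3\mathcal A$ cyclically so that $J$ comes first. Its Fourier slices become $0$, $Z$, and the complex conjugate of $Z$, where $Z=\zeta\bar A^{(2)}$ for a constant $\zeta\ne0$. Then $J=\frac23\operatorname{Re}Z$, and zero padding subtracts $J$ from each Fourier slice. Hence
$$\|\nabla_3^0\mathcal A\|_\psi=\tfrac29\big(\varphi(0)+\varphi(3)\big),\qquad\varphi(t):=\|\operatorname{Re}Z+\mathrm it\operatorname{Im}Z\|_* .$$
The function $\varphi$ is even and convex.

Choose the background with $\bar B^{(1)}=0$ and
$$\zeta\bar B^{(2)}=P^2,\qquad P=\begin{bmatrix}1&\mathrm i/4\\-\mathrm i/4&1\end{bmatrix}.$$
With $L=\bar L^{(2)}$, every factorization satisfies $ZL=P^2$. Convexity of $\varphi$ and Lemma 4.1 give
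$$\Phi\ge\tfrac12\big(\varphi(0)+\varphi(3)\big)+\|L\|_*\ge\varphi(\tfrac32)+\|L\|_*\ge\|Z\|_*+\|L\|_*\ge2\operatorname{tr}P=4.\tag{5.1}$$
Equality holds for $Z=L=P$ with zero first Fourier slices.

Suppose that the second expression in (5.1) equals 4. Then $(Z,L)$ minimizes $\|Z\|_*+\|L\|_*$ subject to $ZL=P^2$. Differentiating along $(ZG,G^{-1}L)$ at $G=I$ gives $|Z|=|L^H|$. Hence $(ZZ^H)^2=P^4$, and $ZZ^H=P^2$ is not real.

Moreover, $\varphi(3/2)=\varphi(1)$, which forces $\varphi(0)=\varphi(1)$. So $\operatorname{Re}\operatorname{tr}(O^TZ)=\|Z\|_*$ for a real orthogonal $O$, that is, $Z=O|Z|$. For a harmonic dictionary, $|Z|$ is real, because $D_2^TD_2$ is real symmetric with simple eigenvalues. Then $Z$ would be real, a contradiction.

The second expression in (5.1) is coercive in $(Z,L)$, and the harmonic condition is closed. So the infimum of $\Phi$ over harmonic factorizations exceeds 4. The gap persists for small $\alpha_1,\alpha_2>0$.

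## 6. Conclusions and future work

With a periodic spectral difference, the dictionary constraint of GNBRL selects a fixed harmonic basis along the atom index, for every penalty proposed for the model. Up to a factor of 2, its effect on the background is a vertical correlated total variation plus a spectral penalty weighted by atom and band frequencies.

Two questions remain open. First, we have no exact formula for $\Omega$ when $\alpha_1$ and $\alpha_2+\alpha_3$ are both positive. Second, SQC is necessary for alignment with arbitrary matrices, but a weaker condition may suffice for the particular matrix $D_2$. We have also not tested whether the global step of Corollary 4.5 improves detection in practice.

## Appendix A. Proof of Theorem 3.5

Let $M,N$ be positive definite $d\times d$ matrices. Call $Q\in\mathbb U_d$ *reducible* if $M$ and $QNQ^H$ have a common invariant subspace other than $\{0\}$ and $\mathbb K^d$. The next lemma is a multiplicative form of Horn's observation [8] that the boundary of the set of attainable spectra comes from reducible pairs.

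**Lemma A.1.** *Let $Q$ be irreducible, and let $\boldsymbol x$ list the singular values of $MQN$ in any order. On a neighborhood of $\boldsymbol x$ in $\{\boldsymbol y>0:\prod_iy_i=\prod_ix_i\}$, there is a continuous map $\boldsymbol y\mapsto Q(\boldsymbol y)\in\mathbb U_d$ such that $Q(\boldsymbol x)=Q$ and $MQ(\boldsymbol y)N$ has singular values $\boldsymbol y$.*

*Proof.* The map $\Theta(U,R,V)=UMRNV$ sends $\mathbb U_d^3$ into the real hypersurface $\{Z:|\det Z|=\det M\det N\}$. Put $E=QN$ and $Z=ME$. The image of the differential of $\Theta$ at $(I,Q,I)$ consists of the matrices
$$K_1Z+MK_2E+ZK_3,\qquad K_1,K_2,K_3\text{ skew-Hermitian}.$$

Let $W$ be orthogonal to this image for the inner product $\operatorname{Re}\operatorname{tr}(W^H\,\cdot\,)$. Then the three matrices
$$H:=EW^HM,\qquad ZW^H=MHM^{-1},\qquad W^HZ=E^{-1}HE$$
are Hermitian. It follows that $H$ commutes with $M^2$ and with $EE^H=QN^2Q^H$, and hence with their square roots. By irreducibility, $H$ is a real multiple of $I$.

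Since $H$ determines $W$, the image has real codimension at most one. So $\Theta$ is a submersion into the hypersurface at $(I,Q,I)$, and it has a continuous local right inverse sending $Z$ to that point. Write $Z=U_0\operatorname{diag}(\boldsymbol x)V_0^H$. Let $Q(\boldsymbol y)$ be the middle component of this right inverse at $U_0\operatorname{diag}(\boldsymbol y)V_0^H$. ∎

**Lemma A.2.** *Let $\psi$ satisfy SQC, let $d\ge2$, and put $F(Q)=\|MQN\|_\psi$. Every connected component $\Gamma$ of a nonempty sublevel set of $F$ contains a reducible matrix.*

*Proof.* Suppose not. The set $\Gamma$ is compact. Let $m=\min_\Gamma F$, and let $\Xi$ be the set of singular value lists of $MQN$, in all orders, over the $Q\in\Gamma$ with $F(Q)=m$. Then $\Xi$ is a nonempty compact subset of $(0,\infty)^d$.

We use the following continuation property.

(P) Let $\boldsymbol x(t)$ be a continuous curve with constant coordinate product and $\boldsymbol x(t_*)\in\Xi$. If $\sum_i\psi(x_i(t))\le m$ on one side of $t_*$, then $\boldsymbol x(t)\in\Xi$ for all $t$ near $t_*$ on that side.

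Indeed, Lemma A.1 lifts the curve to a path that starts in $\Gamma$ and satisfies $F\le m$. This path stays in $\Gamma$, so $F=m$ along it.

Choose $\boldsymbol x\in\Xi$ with the least coordinate sum. If its coordinates were all equal, then $QN^2Q^H$ would be a multiple of $M^{-2}$, and $Q$ would be reducible. So we may assume $x_1>x_2$. Put
$$g=\sqrt{x_1x_2},\qquad t_0=\sqrt{x_1/x_2}>1,\qquad\boldsymbol x(t)=(gt,\ g/t,\ x_3,\dots,x_d).$$
By quasiconcavity, $f_g\le f_g(t_0)$ holds on all of $[1,t_0]$ or on all of $[t_0,\infty)$.

In the first case, (P) gives $\boldsymbol x(t)\in\Xi$ for some $t\in(1,t_0)$. This vector has a smaller coordinate sum, a contradiction.

In the second case, compactness gives a largest $t_1\ge t_0$ with $\boldsymbol x(t_1)\in\Xi$. Property (P) at $t_1$ gives a larger one, again a contradiction. ∎

*Proof of Theorem* 3.5. (1)⇒(2). Replacing $M$ by $|M|$ and $N$ by $|N^H|$ changes neither $F$ nor the set of aligned matrices. So assume that $M,N$ are positive semidefinite and $d\times d$. Alignment then means that $M$ commutes with $QNQ^H$.

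First let both be positive definite. We use induction on $d$, the case $d=1$ being trivial. By Lemma A.2, a given component $\Gamma$ contains a reducible $Q_1$. With respect to a common invariant subspace and its orthogonal complement, write $M=M_1\oplus M_2$ and $Q_1NQ_1^H=N_1\oplus N_2$. Then
$$F\big((R_1\oplus R_2)Q_1\big)=\|M_1R_1N_1\|_\psi+\|M_2R_2N_2\|_\psi .$$

By induction, for $i=1,2$ there is a connected set $\Gamma_i$ that contains $I$ and a matrix aligned for $(M_i,N_i)$, and on which the $i$th term is at most its value at $I$. The connected set $(\Gamma_1\oplus\Gamma_2)Q_1$ contains $Q_1$ and lies in the sublevel set. It is therefore contained in $\Gamma$, and it contains an aligned matrix.

In the semidefinite case, fix $Q_0\in\Gamma$. For $\delta>0$, let $\Gamma^\delta$ be the component of $Q_0$ in $\{F\le F(Q_0)+\delta\}$. The pair $(M+\varepsilon I,N+\varepsilon I)$ has the same aligned matrices as $(M,N)$. For small $\varepsilon$, its objective differs from $F$ by at most $\delta/2$ uniformly. By the definite case, $\Gamma^\delta$ meets the closed set of aligned matrices.

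The sets $\Gamma^\delta$ are nested, compact, and connected. Their intersection is therefore connected and contains an aligned matrix. It contains $Q_0$ and lies in $\{F\le F(Q_0)\}$, so it lies in $\Gamma$.

(2)⇒(3). The set of minimizers is a sublevel set, so it contains an aligned $Q$. Simultaneous diagonalization shows that the singular values of $MQN$ are then the products $\sigma_i(M)\sigma_{\pi(i)}(N)$ for some $\pi$. Conversely, every $\pi$ arises from some aligned $Q$.

(3)⇒(1). Let $g>0$ and $1\le t_1<t_2$. Put $a=\sqrt{t_1t_2}$, $b=\sqrt{t_2/t_1}$, $M=g\operatorname{diag}(a,1/a)$, and $N=\operatorname{diag}(b,1/b)$. As $Q$ rotates from angle $0$ to angle $\pi/2$, the singular values $(gt,g/t)$ of $MQN$ move continuously from $t=t_2$ to $t=t_1$. These endpoints correspond to the two permutations. Hence (3.3) gives $f_g(t)\ge\min\{f_g(t_1),f_g(t_2)\}$ for all $t\in[t_1,t_2]$, which is SQC. ∎
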